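# A Direct Proof of the Width and Sample Scaling Laws of Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Girardin, Troiani, Xu, Erba, Krzakala and Zdeborová predicted how the test error of a quadratic network with weight decay scales with the width and the number of samples. Their derivation extrapolates replica-symmetric state evolution and solves it phase by phase. We prove their two scaling laws by comparing the trained network with a suitable competitor. The bounds hold for the original rank-one data and for every global minimizer, and they match up to constants. No message passing, replica assumption or fixed-point equation is needed.

## 1 Introduction

Quadratic networks are among the few feature-learning models for which a full phase diagram of the generalization error has been proposed. Defilippis et al. [8] obtained it for wide networks, and Girardin et al. [11] extended it to all widths. The derivation in [11] replaces the data by Gaussian matrices, assumes replica symmetry for a non-convex problem, and uses the resulting equations outside their asymptotic regime. It then solves them under an ansatz on the learned spectrum. Its authors present this as a prediction, and we know of no earlier proof.

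Here we obtain the same scaling laws from the inequality that defines a minimizer.

**Model setting.** The network is $f(x;W)=\frac1{d\sqrt p}\sum_{j\le p}\big((w_j^\top x)^2-\|w_j\|^2\big)$, and $W\in\mathbb R^{p\times d}$ minimizes $\sum_{\mu\le n}(y_\mu-f(x_\mu;W))^2+\lambda\|W\|_F^2$. The inputs $x_\mu\sim\mathcal N(0,I_d)$ and the noise variables $\xi_\mu\sim\mathcal N(0,1)$ are independent. The labels are
$$y=\mathcal XM_\star+\sqrt\Delta\,\xi,\qquad(\mathcal XM)_\mu=x_\mu^\top Mx_\mu-\operatorname{Tr}M .$$
The symmetric target $M_\star$ has eigenvalues $s_i=i^{-\gamma}/\sqrt{\zeta(2\gamma)}$ for $i\le d$. We fix $\gamma>1/2$ and $\Delta>0$, and let $d\to\infty$ with
$$n=\Theta(d^\alpha),\qquad p=\Theta(d^\rho),\qquad\tilde\lambda=\lambda\sqrt{p/d}=\Theta(d^\ell),\qquad\alpha,\rho>0,\ \ell\in\mathbb R .$$
The two relevant scales are
$$\sigma=\sqrt{d/n},\qquad\tau=d^{3/2}\tilde\lambda/n .$$
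In terms of $M=W^\top W/(d\sqrt p)$, the training problem and the excess test error $\frac12\mathbb E(y-f)^2-\frac\Delta2$ become
$$\hat M\in\operatorname*{argmin}_{M\succeq0,\ \operatorname{rk}M\le p}\ \tfrac1n\|y-\mathcal XM\|_2^2+\tau\operatorname{Tr}M,\qquad\mathcal E=\|\hat M-M_\star\|_F^2.\tag{1}$$

**Summary of main results.**

- We take the main theorem of [11] to be its phase diagram, Results 2 and 3 there. We prove both in full (Corollaries 2 and 3), with no logarithmic loss.
- All phases follow from three formulas (Theorem 1), each proved by comparison with a competitor.
- We neither use nor prove the exact state-evolution formula, Result 1 of [11]. Proposition 4 shows that it fails in the generality stated there. Whether it holds for $\alpha>1$ is not settled here.

**Further related works.** The rates are those predicted in [8, 11]. Sharp asymptotics for $p\ge d$ and $n\asymp d^2$ are in [9], and universality of message-passing iterates for rank-one data is in [18].

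Away from interpolation, our upper bounds follow the usual argument for nuclear-norm estimators [5, 17], with an $\ell_1$ lower isometry of the kind used in [4, 7, 14].

For interpolation we follow the plan of [12, 21]: bound the norm needed to fit the noise, then control all predictors of about that norm. The closest rigorous result of this type is [22]. It treats independent Gaussian entries without a rank constraint, and its bound does not vanish for square matrices. These works rely on the Gaussian min-max theorem, which does not apply directly to the measurements $xx^\top-I$.

Our substitute combines differences of paired measurements [4, 7] with Gaussian conditioning [3], choosing the pairs according to the label noise. Proposition C.2 is a sharp local form of a quotient property; see [13] for such properties of rank-one measurements. Its proof separates the largest coordinates of a vector from the rest, as in [16], and reduces rank by Gaussian sampling, as in [19] and earlier work of Barvinok.

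**Notations.** Constants $c,C$ do not depend on $d$, and $\lesssim$, $\asymp$ hide them. The symbol $\tilde O$ hides powers of $\log d$. We write $a\ll b$ if $a\le d^{-c}b$, and "w.h.p." means with probability tending to one.

On $\mathbb R^n$, put $(v,w)=\frac1n\sum v_\mu w_\mu$, $|v|^2=(v,v)$ and $|v|_1=\frac1n\sum|v_\mu|$. The diagonal matrix of $w$ is $D_w$. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\operatorname{tr}=\operatorname{Tr}/d$. A symmetric matrix splits as $E=E_+-E_-$ into its positive and negative parts. The matrix $X$ has rows $x_\mu$, and $X_S$ keeps the rows in $S$. Finally,
$$A_w=\frac1{\sqrt{nd}}\sum_\mu w_\mu(x_\mu x_\mu^\top-I),\qquad\|w\|_\sharp=|w|+\sigma\|w\|_\infty,\qquad\|E\|_\diamond=\|E\|_*+\frac{\|E\|_F}\sigma,$$
so that $(w,\mathcal XE)=\sigma\langle A_w,E\rangle$.

## 2 Scaling laws in width and sample size

Let $q=\min(p,d)$ and $\mathcal T(p)=\sum_{p<i\le d}s_i^2$.

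**Theorem 1 (Excess test error).** *Let $\alpha>1$. W.h.p., every global minimizer of (1) satisfies the following.*

*(a) If $C\sigma\le\tau\ll1$ for a large enough constant $C$, then*
$$\mathcal E\asymp\mathcal T(p)+\sum_{i\le d}\min(s_i,\tau)^2 .$$

*(b) If $\tau\ll\sigma$, $qd\ll n$, and either $p\le d/2$ or $p\ge d$, then*
$$\mathcal E\asymp\mathcal T(p)+\frac{qd}n .$$

*(c) If $\tau\ll\sigma$ and $n\ll qd$, then*
$$\mathcal E\asymp\Big(\frac dn\Big)^{1-\frac1{2\gamma}}+\frac n{pd}+\Big(\frac n{d^2}\Big)^{2/5}.$$

Appendix B proves (a) and (b), and Appendix C proves (c).

The idea behind (c) is as follows. The matrix $A_\xi$ is close to a GOE matrix, whose spectrum ends at 2. Completing a square turns the penalty $\operatorname{Tr}M$ into a multiple of $\langle2I-A_\xi,M\rangle$. Fitting the noise takes a trace of order $1/\sigma$, and this penalty pushes it onto the top eigenvectors of $A_\xi$. Spreading it over $k\le p$ of them costs $n/(kd)$ in error and $(k/d)^{2/3}$ in rescaled penalty. The best $k$ gives the last two terms of (c).

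**Under-regularized regime.** Put $\alpha_c=\frac{18\gamma-5}{14\gamma-5}$, and define
$$(\phi_1,\rho_1)=\begin{cases}\big(-(\alpha-1)(1-\frac1{2\gamma}),\ (\alpha-1)\frac{4\gamma-1}{2\gamma}\big)&\alpha<\alpha_c,\\ \big(\frac{2(\alpha-2)}5,\ \frac{3\alpha-1}5\big)&\alpha_c<\alpha<2,\\ (2-\alpha,\ 1)&\alpha>2.\end{cases}$$

**Corollary 2 (Result 2 of [11]).** *If $\alpha>1$ and $\ell<\alpha/2-1$, then w.h.p. $\mathcal E\asymp d^\beta$, where*
$$\beta=\begin{cases}-(2\gamma-1)\rho&\rho<\min\{\frac{\alpha-1}{2\gamma},1\},\\ \rho+1-\alpha&\frac{\alpha-1}{2\gamma}<\rho<\min\{1,\alpha-1\},\\ \alpha-1-\rho&\alpha-1<\rho<\rho_1,\ \alpha<2,\\ \phi_1&\rho>\rho_1.\end{cases}$$

*Proof.* Here $\tau\ll\sigma$. We have $\mathcal T(p)\asymp p^{1-2\gamma}$ for $\rho<1$ and $\mathcal T(p)=0$ for $\rho>1$. Part (b) therefore gives the first two lines, and the last line when $\alpha>2$.

The remaining cases fall under (c). The larger of its first and third terms has exponent $\phi_1$. Its second term dominates exactly when $\rho<\alpha-1-\phi_1=\rho_1$. ∎

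**Over-regularized regime.** Put $\rho_2=\min\{(\alpha-\ell-\frac32)/\gamma,\,1\}$.

**Corollary 3 (Result 3 of [11]).** *If $\alpha>1$ and $\alpha/2-1<\ell<\alpha-3/2$, then w.h.p. $\mathcal E\asymp d^\beta$, where*
$$\beta=\begin{cases}-(2\gamma-1)\rho&\rho<\rho_2,\\ (\ell+\frac32-\alpha)(2-\frac1\gamma)&\rho>\rho_2,\ \alpha<\ell+\frac32+\gamma,\\ 2(\ell+2-\alpha)&\rho>\rho_2,\ \alpha>\ell+\frac32+\gamma.\end{cases}$$

*Proof.* Apply (a) with $\tau\asymp d^{\ell+3/2-\alpha}$ and $\sum_i\min(s_i,\tau)^2\asymp\min(\tau^{2-1/\gamma},d\tau^2)$. ∎

**Under-sampled regime.** Below $\alpha=1$ the error need not be determined by the parameters.

**Proposition 4.** *Let $\alpha<1<\rho$ and $\ell<-3/2$. There are two global minimizers whose errors tend in probability to $1$ and to $\infty$.*

So no single asymptotic formula describes every global minimizer in this range. The proof is in Appendix D.

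## 3 Rates under tuned regularization and width

**Tuned weight decay.** For $p\ge d$ and $\tau=C\sigma$, part (a) gives $\mathcal E\asymp\min\{(d/n)^{1-1/(2\gamma)},\,d^2/n\}$. This is the rate predicted to be Bayes optimal in [8].

**Tuned width.** For $\tau\ll\sigma$, part (b) gives the same rate. One takes $p\asymp(n/d)^{1/(2\gamma)}$ if $\alpha<1+2\gamma$, and $p=d$ otherwise. This confirms the conclusion of [11] that limiting the width can replace weight decay.

## 4 Discussion and limitations

The proof treats the data as they are, and it is unaffected by non-convexity because it only compares values of the objective. Apart from textbook tools, its one input is the count of GOE eigenvalues near the spectral edge.

The method does not give leading constants or the law of the learned spectrum. We do not treat noiseless labels, pruning or the interpolation peak $n\asymp qd$, none of which is part of Results 2 and 3 of [11].

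## Appendix A. Estimates on the data

Appendices A–C assume $\alpha>1$, so $\sigma\ll1$. We use Bernstein's inequality, Gaussian concentration and the usual singular value bounds for Gaussian matrices [20], together with four further facts.

**(F1)** Let $Z$ be a $d\times d$ GOE matrix with off-diagonal variance $1/d$. W.h.p. $\|Z\|\le2+d^{-1/2}$, and the number of eigenvalues above $2-\delta$ is $\asymp d\delta^{3/2}$, uniformly in $d^{-2/5}\le\delta\le1$ [10, Theorems 2.1 and 2.2].

**(F2)** If two Gaussian processes have equal means, the one whose increments have larger variances has the larger expected supremum (Sudakov–Fernique [1]).

**(F3)** Let $b_\mu$ be i.i.d. real processes, $\varepsilon_\mu$ independent uniform signs, and $\Phi$ convex and nondecreasing. Symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12] give
$$\mathbb E\Phi\Big(\tfrac14\sup\Big|\sum(|b_\mu|-\mathbb E|b_\mu|)\Big|\Big)\le\mathbb E\Phi\Big(\sup\Big|\sum\varepsilon_\mu b_\mu\Big|\Big).$$

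**(F4)** If the dual of a semidefinite program is strictly feasible and has finite value, then the primal attains that value [2].

**Lemma A.1.**

*(i) For fixed $w$, we have $\mathbb E\|A_w\|^2\lesssim\|w\|_\sharp^2$. With probability $1-Ce^{-cd}$, both $\|A_w\|$ and $\sqrt d\,|\operatorname{tr}A_w|$ are $\lesssim\|w\|_\sharp$. For fixed symmetric $E$, w.h.p. $|\mathcal XE|^2\le3\|E\|_F^2$ and $\|\mathcal XE\|_\infty\lesssim\log d\,\|E\|_F$.*

*(ii) W.h.p., for all $S$ and $w$, $\|X_S\|^2\lesssim d+|S|\log d$ and $\|D_wX\|^2\lesssim n\log d\,\|w\|_\sharp^2$. If $|S|\le d/\log^2d$, the singular values of $X_S$ lie in $[\sqrt d/2,2\sqrt d]$.*

*(iii) W.h.p., for all $w$ and all $d\times d$ matrices $E$,*
$$|\langle A_w,E\rangle|\lesssim\log^2d\ \|w\|_\sharp\|E\|_\diamond .$$

*Proof.* (i) Apply Bernstein's inequality to $\operatorname{Tr}A_w$, and to $z^\top A_wz$ on a $\frac14$-net of the sphere. For the last claim, each coordinate of $\mathcal XE$ has variance $2\|E\|_F^2$ and subexponential norm $O(\|E\|_F)$.

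(ii) The bounds on $X_S$ follow from a union bound over at most $n^{|S|}$ sets of each size. Then write $X^\top D_w^2X=\int_0^\infty X_{S_t}^\top X_{S_t}\,dt$ with $S_t=\{\mu:w_\mu^2>t\}$.

(iii) First let $w\in\{0,\pm1\}^n$ have $s$ nonzero entries, and let $P$ be a projector of rank $j$. Then $\sqrt{nd}\langle A_w,P\rangle$ is a signed sum of $sj$ independent centered $\chi^2_1$ variables. It is $O(\sqrt{sjt}+t)$ with probability $1-2e^{-t}$. The choice $t=C(s+jd)\log d$ allows a union bound over $w$ and over a polynomially fine net of projectors. Hence, uniformly,
$$|\langle A_w,P\rangle|\lesssim\log d\ \frac{s\sqrt j+j\sqrt{sd}+jd}{\sqrt{nd}}\le\log d\ \|w\|_\sharp\|P\|_\diamond .$$

A general $w$ equals $\int_0^\infty w^t\,dt$ with $w^t=\operatorname{sgn}(w)1_{|w|>t}$. If $w_i^*$ are the decreasingly sorted absolute values, then $\int\|w^t\|_2\,dt\le\sum w_i^*/\sqrt i$. Thus $\int\|w^t\|_\sharp\,dt\lesssim\sqrt{\log d}\,\|w\|_\sharp$. Decompose the symmetric part of $E$ into signed spectral projectors in the same way, and integrate. ∎

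**Lemma A.2.** *Let $N(E)\ge\|E\|_*/d$ be a continuous function of symmetric $E$, homogeneous of degree one and independent of $X$. Suppose that for each sign vector $\varepsilon$, with probability $1-e^{-d^c}$, we have $|\langle A_\varepsilon,E\rangle|\le C_0N(E)$ for all $E$. Then w.h.p., for all symmetric $E$,*
$$\|E\|_F\lesssim|\mathcal XE|_1+C_0\,\sigma N(E).$$

*Proof.* Comparing second and fourth moments gives $\mathbb E|\mathcal XE|_1\gtrsim\|E\|_F$. For random signs $\varepsilon$, let $\mathcal R=\sup_E|\langle A_\varepsilon,E\rangle|/N(E)$. Since $\mathbb E\mathcal R^2\lesssim d^2$, Cauchy–Schwarz gives $\mathbb E(\mathcal R-C_0)_+\to0$.

Apply (F3) conditionally on $N$, with $\Phi(t)=(t-C_0)_+$. By Markov's inequality, w.h.p. $|\mathcal XE|_1$ is within $8C_0\sigma N(E)$ of its mean for all $E$. ∎

In particular, by Lemma A.1(i), w.h.p.
$$\|E\|_F\lesssim|\mathcal XE|+\sigma\|E\|_*\quad\text{for all symmetric }E.\tag{2}$$

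The next lemma separates the data into a GOE matrix, which describes their correlation with the noise, and a fresh design. Primes denote quantities built from the fresh design $X'$.

**Lemma A.3 (Pairing).** *There are a vector $u=u(\xi)$ with $|u|=1$, a GOE matrix $Z$ and a standard Gaussian design $X'$ such that $\xi,Z,X'$ are independent and, w.h.p., the following hold.*

*(i) $\|u\|_\infty=\tilde O(1)$ and $\|\xi-u\|_\sharp=\tilde O(n^{-1/4}+\sigma)$.*

*(ii) $A_u=Z+\frac12(FZ+ZF)+\frac12(FJ-JF)$. Here $F$ is symmetric, $J$ is antisymmetric, and $(F,J)$ is independent of $Z$. Moreover $\|J\|\lesssim1$, $\|F\|=\tilde O(\sigma)$ and $\operatorname{tr}F=\tilde O(\sigma^2+1/d)$.*

*(iii) There is a linear form $\varphi$ with $|\varphi(E)|\lesssim\|E\|_*$ such that, for all $w$ and $E$,*
$$\langle A_w-A'_w,E\rangle=(w,u)\,\varphi(E)+\tilde O(\sigma)\|w\|_\sharp\|E\|_\diamond .$$

*(iv) $\|X_S-X'_S\|=\tilde O(\sigma\sqrt d)$ for all $|S|\le d$. For a given $k$, let $V\in\mathbb R^{d\times k}$ consist of the top $k$ unit eigenvectors of $Z$, divided by $\sqrt k$. Then $\|(\mathcal X-\mathcal X')(VV^\top)\|_\infty=\tilde O(\sigma)$.*

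*Proof.* Let $n'=\lfloor n/2\rfloor$. Sort the two samples $\xi_1,\dots,\xi_{n'}$ and $-\xi_{n'+1},\dots,-\xi_{2n'}$, and pair the indices $i^+,i^-$ of equal rank. The average of $|\xi_{i^+}+\xi_{i^-}|$ is the $L^1$ distance between the two empirical distribution functions, whose mean is $O(n^{-1/2})$.

Set $u_{i^\pm}=\pm c_i$, where $c_i$ is $\xi_{i^+}$ times the common factor $1+\tilde O(n^{-1/2})$ that makes $|u|=1$. If $n$ is odd, set $u_n=0$ and $x_n'=x_n$. Since $\|\xi\|_\infty=\tilde O(1)$, (i) follows.

Condition on $\xi$ and write $x_{i^\pm}=(g_i\pm h_i)/\sqrt2$. The matrices $G,H$ with rows $g_i,h_i$ are independent and standard Gaussian. Take a fresh standard Gaussian $d\times d$ matrix $\Gamma'$, and put
$$\Sigma=G^\top D_c^2G,\qquad U=D_cG\Sigma^{-1/2},\qquad\Gamma=U^\top H,\qquad H'=(I-UU^\top)H+U\Gamma'.$$
The columns of $U$ are orthonormal, so $G,H',\Gamma$ are independent and standard Gaussian. Define
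$$x'_{i^\pm}=\frac{g_i\pm h_i'}{\sqrt2},\qquad Z=\frac{\Gamma+\Gamma^\top}{\sqrt{2d}},\qquad J=\frac{\Gamma-\Gamma^\top}{\sqrt{2d}},\qquad I+F=\Big(\frac{2\Sigma}n\Big)^{1/2}.$$
These objects have the stated independence properties.

(ii) The identity follows from
$$\sqrt{nd}\,A_u=\sum_ic_i(g_ih_i^\top+h_ig_i^\top)=\Sigma^{1/2}\Gamma+\Gamma^\top\Sigma^{1/2}.$$
By Lemma A.1(i), the matrix $2F+F^2=2\Sigma/n-I$ has norm $\tilde O(\sigma)$ and normalized trace $\tilde O(\sigma/\sqrt d)$. This gives the bounds on $F$.

(iii) For $\mu=i^\pm$ we have
$$x_\mu=x_\mu'+u_\mu Qg_i,\qquad Q=(\Gamma-\Gamma')^\top\Sigma^{-1/2}/\sqrt2,\qquad\|Q\|\lesssim\sigma.\tag{3}$$
We may assume $E$ symmetric, and then
$$(\mathcal XE-\mathcal X'E)_\mu=2u_\mu\,x_\mu'^\top EQg_i+u_\mu^2\,g_i^\top Q^\top EQg_i .$$
Both terms involve quadratic forms in the standard Gaussian vector $(g_i,h_i')\in\mathbb R^{2d}$, with matrices of $\diamond$-norm $O(\sigma\|E\|_\diamond)$. Apply Lemma A.1(iii) to their centered parts, separately for the indices $i^+$ and $i^-$. That bound is uniform in the matrix, so the randomness of $Q$ is harmless.

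The trace of the first form contributes $(w,u)\varphi(E)$, with $\varphi(E)=\sqrt2\operatorname{Tr}(EQ)/\sigma$. The trace of the second contributes $\tilde O(\sigma)|w|\|E\|_*$.

(iv) The first claim follows from (3) and Lemma A.1(ii) for $G$. For the second, the vector $\Sigma^{-1/2}g_i$ is rotation invariant, has norm $O(\sigma)$, and is independent of $(\Gamma,\Gamma')$. Also $\|(\Gamma-\Gamma')V\|_F\lesssim\sqrt d$. Concentration on the sphere gives $\max_i\|V^\top Qg_i\|=\tilde O(\sigma)$. Combine this with (3) and $\max_\mu\|V^\top x'_\mu\|=\tilde O(1)$. ∎

**Lemma A.4 (Stability of the edge).** *Fix a symmetric $Y$ with $\|Y\|\le1/2$. With probability $1-e^{-d^c}$,*
$$Z+Y\preceq\big(2+\operatorname{tr}Y+2\operatorname{tr}Y^2+d^{-2/5}\big)I .$$

*Proof.* For unit vectors $z,z'$, the variance of $z^\top Zz-z'^\top Zz'$ is at most $4\|z-z'\|^2/d$. By (F2), for a standard Gaussian vector $g$ and $e=g/\|g\|$,
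$$\mathbb E\lambda_{\max}(Z+Y)\le\mathbb E\max_{\|z\|=1}\big(2e^\top z+z^\top Yz\big)+O(d^{-1/2}).$$
Writing $z=e+\delta$, the expression being maximized is
$$2-\|\delta\|^2+e^\top Ye+2\delta^\top Ye+\delta^\top Y\delta\le2+e^\top Ye+2\|Ye\|^2 .$$
Take expectations and apply Gaussian concentration to $\lambda_{\max}$. ∎

## Appendix B. Proof of Theorem 1(a) and (b)

Choose a deterministic $M^\circ\succeq0$ of rank $K\le p$ with $T=M_\star-M^\circ\succeq0$. For a global minimizer $\hat M$, put
$$E=\hat M-M^\circ,\qquad b=\|T\|_F,\qquad r=\sqrt{\mathcal E}=\|E-T\|_F .$$
The matrix $E$ has at most $p$ positive and at most $K$ negative eigenvalues. Testing $E-T\preceq E$ against the negative spectral projector of $E$ gives the first bound below. The second is the Eckart–Young bound [6]:
$$\operatorname{Tr}E_-\le\sqrt K\,r,\qquad r^2\ge\mathcal T(p).\tag{4}$$

Our main choice of $M^\circ$ is the *soft threshold at level* $t=o(1)$. It has the eigenvectors of $M_\star$ and the eigenvalues $s_i-t$ for $i\le K=\min(p,\#\{i:s_i>t\})$. Then $b^2=\sum_{i\le q}\min(s_i,t)^2+\mathcal T(p)$. If $P$ projects onto the range of $M^\circ$, then
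$$\langle P,E_+\rangle\ge Kt-\sqrt K\,r,\qquad Kt^2\le b^2\le C_\gamma Kt^2+1_{K=p}\,\mathcal T(p).\tag{5}$$
The last inequality uses $\sum_{i>K}s_i^2\lesssim Ks_{K+1}^2$.

Up to a constant, the objective at $M^\circ+E$ is
$$\mathcal H(E)=|\mathcal X(E-T)|^2+\langle\tau I-2\sigma\sqrt\Delta\,A_\xi,\ E\rangle .$$
By Lemma A.1(i), $\|A_\xi\|\lesssim1$ and $\mathcal H(0)\le3b^2$.

**Case (a).** Use the soft threshold at $t=\tau/(12C_\gamma)$. We must show $r\asymp b$. The matrix in the linear term of $\mathcal H$ lies between $\frac\tau2I$ and $\frac{3\tau}2I$. So $\mathcal H(E)\le\mathcal H(0)$ and (4) give
$$|\mathcal X(E-T)|^2+\tfrac\tau2\operatorname{Tr}E_+\le3b^2+\tfrac32\tau\sqrt K\,r.\tag{6}$$

Since $\tau\sqrt K\lesssim b$, both $|\mathcal XE|^2$ and $\tau\|E\|_*$ are $O(b^2+br)$. By (2), $r\lesssim b+\sqrt{br}+br$. As $b=o(1)$, this gives $r\lesssim b$.

Conversely, inserting (4) and (5) into (6) yields $\frac14\tau Kt\le3r^2+2\tau\sqrt K\,r$. Thus $r^2\gtrsim Kt^2$. Together with $r^2\ge\mathcal T(p)$, this gives $r\gtrsim b$. ∎

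**Case (b).** Let $M^\circ$ keep the top $\lfloor p/2\rfloor$ eigenvalues of $M_\star$ if $p\le d/2$, and let $M^\circ=M_\star$ if $p\ge d$. Then $b^2\asymp\mathcal T(p)\le r^2$ and $\|E\|_*\le\sqrt{2q}\|E\|_F$. Hence
$$\mathcal H(E)\ge|\mathcal X(E-T)|^2-C\sigma\sqrt q\,\|E\|_F.\tag{7}$$
Since $\sigma\sqrt q\ll1$, (2) gives $\|E\|_F\lesssim|\mathcal XE|$. Comparing (7) with $\mathcal H(0)$ shows that $r\lesssim b+\sigma\sqrt q$.

For the lower bound, take $V$ from Lemma A.3(iv) with $k=\lfloor c_0q\rfloor$. By (F1), we can choose $c_0\le1/2$ so that the top $k$ eigenvalues of $Z$ exceed 1. Lemmas A.1(i) and A.3 give $\|A_\xi-Z\|=o(1)$ and $|\mathcal X(VV^\top)|\le2/\sqrt k$.

The competitor $M^\circ+\theta\sigma kVV^\top$ has rank at most $p$. With $\theta=\sqrt\Delta/16$, it gives
$$\mathcal H(E)\le6b^2+(8\theta^2-\sqrt\Delta\,\theta)\sigma^2k=6b^2-\Delta\sigma^2k/32 .$$
By (7) and $b\lesssim r$, we get $\sigma^2q\lesssim r^2+\sigma\sqrt q\,r$. Hence $r^2\gtrsim\sigma^2q=qd/n$. ∎

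## Appendix C. Proof of Theorem 1(c)

Here $d\ll n\ll d^2$. Let $\eta$ be deterministic, with $\sigma\ll\eta\ll1$ and $\eta^2\ge(n/d^2)^{2/5}$. In particular $d^{-2/5}\ll\eta^2$. Put
$$\Lambda=2+\eta^2,\qquad\Pi=\Lambda I-A_u,\qquad\Pi_0=\Lambda I-Z .$$
For every $E$,
$$\Lambda\sigma\operatorname{Tr}E=(u,\mathcal XE)+\sigma\langle\Pi,E\rangle.\tag{8}$$

By (F1), $\frac{\eta^2}2I\preceq\Pi_0\preceq5I$. By Lemma A.3(ii),
$$A_u-Z=Y-\tfrac12(F\Pi_0+\Pi_0F),\qquad Y=\Lambda F+\tfrac12(FJ-JF).$$
The matrix $Y$ is independent of $Z$, with $\|Y\|=\tilde O(\sigma)$ and $\operatorname{tr}Y=\tilde O(\sigma^2)$. Lemma A.4 therefore gives $\pm4Y\preceq\Pi_0$. Also $|z^\top F\Pi_0z|\le\tilde O(\sigma/\eta)\,z^\top\Pi_0z$ for every $z$. Hence, w.h.p.,
$$\tfrac12\Pi_0\preceq\Pi\preceq\tfrac32\Pi_0.\tag{9}$$

### C.1 A cheap fit of the noise has small norm

**Proposition C.1.** *Fix $L\ge1$ and put $N(E)=L\eta\|E\|_*+(L\eta)^{-1}\langle(\Pi_0)_+,E_++E_-\rangle$. W.h.p., for all symmetric $E$ and all $a\in\mathbb R$,*
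$$\|E\|_F\lesssim|\mathcal XE-au|+\sigma N(E),$$
*with a constant independent of $L$.*

*Proof.* Let $w$ be $u$ or a fixed sign vector. Since $A'_w$ is independent of $Z$, Lemmas A.1(i) and A.4 give $\pm L\eta A'_w\preceq\Pi_0+CL^2\eta^2I$. Thus $|\langle A_w',E\rangle|\lesssim N(E)$ for all $E$. Lemma A.2, applied to $X'$, yields
$$\|E\|_F\lesssim|\mathcal X'E|_1+\sigma N(E).$$

Now write $\operatorname{sgn}(\mathcal X'E)=w+a'u$ with $(w,u)=0$. Then $|w|,|a'|\le1$ and $\|w\|_\sharp\le2$. By Lemma A.3(iii),
$$|\mathcal X'E|_1=(w,\mathcal X'E)+a'\sigma\langle A'_u,E\rangle\le|\mathcal XE-au|+\tilde O(\sigma^2)\|E\|_\diamond+C\sigma N(E).$$
The middle term is $o(\|E\|_F+\sigma N(E))$ and can be absorbed. ∎

### C.2 A cheap fit of low rank exists

**Proposition C.2.** *Let $k=\lceil(\sigma\eta)^{-2}\rceil$ and fix $C_0$. W.h.p., for every $v$ with $\|v\|_\sharp\le C_0\eta$, there is $M\succeq0$ with*
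$$\operatorname{rk}M\le k/2,\qquad|\mathcal XM-u-v|\le2^{1-\log^2d},\qquad\sigma\langle\Pi,M\rangle\lesssim\eta^2 .$$

Steps 1 and 2 build two test matrices. Step 3 uses them to solve the problem without the rank constraint, by duality. Step 4 reduces the rank.

For $w\in\mathbb R^n$, let $S$ index its $\lfloor d/\log^6d\rfloor$ largest coordinates in absolute value. Split $w=w^S+w^\flat$ into its parts on and off $S$, and put
$$m(w)=\|w^S\|_1/\sqrt{nd},\qquad[w]=|w^\flat|+m(w).$$
Directly from these definitions,
$$|(w,v)|\le[w]\,\|v\|_\sharp,\qquad\|w^\flat\|_\sharp\le[w]\log^7d,\qquad(w^S,u)=\tilde O(\sigma)[w].\tag{10}$$

**Step 1: the top eigenvectors.** Take $V$ from Lemma A.3(iv). Then $\|V\|_F=1$ and $\|V\|\le\sigma\eta$, so $\|BV^\top\|_\diamond\le2\|B\|_F$ for all $B$. The assumption on $\eta$ gives $k\le2\eta^3d$. By (F1), (9) and Lemmas A.1(i) and A.3(iv),
$$\langle\Pi,VV^\top\rangle\lesssim\eta^2,\qquad|\mathcal X'(VV^\top)|\lesssim\sigma\eta,\qquad\max_\mu\big|\|V^\top x_\mu\|^2-1\big|=\tilde O(\sigma).\tag{11}$$

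Apply Lemma A.3(iii) and the second bound of (11) to $w^\flat$, and the third bound to $w^S$. With (10), this gives, for all $w$,
$$\langle A_w,VV^\top\rangle=\varphi_0\,(w,u)+O(\eta[w]),\qquad\varphi_0=\varphi(VV^\top).\tag{12}$$
Taking $w=u$ shows that $\varphi_0=2+o(1)$.

We also have, for all $w$,
$$\|A_wV\|_F\lesssim|w|\log^2d.\tag{13}$$
To see this, let $R$ index the $d$ largest coordinates of $w$. The remaining part has $\sharp$-norm at most $2|w|$, so Lemma A.1(iii) applies to it. The part on $R$ contributes at most $(2\|X_R\|+\sqrt d)\|w\|_2/\sqrt{nd}$, which Lemma A.1(ii) controls.

**Step 2: a direction that detects $w$.** We claim that w.h.p. every $w$ admits $B\in\mathbb R^{d\times k}$ with
$$\|B\|_F\le2,\qquad\langle A_w,BV^\top\rangle\ge\tfrac16[w]-C|(w,u)|,\qquad|\langle A_w,BB^\top\rangle|=\tilde O([w]).\tag{14}$$

We first work with $X'$. Fix a set $S$ of the above size, and fix $w$ vanishing on $S$ with $|w|\ge1/\log d$ and $\|w\|_\sharp\le\log^7d$. Define
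$$\mathcal B_S=\{B:\|B\|_F\le1,\ \|B\|\le\sigma,\ V^\top B=0,\ X'_SB=0\},\qquad\psi=\max_{B\in\mathcal B_S}\langle A_w',BV^\top\rangle .$$

Condition on $V$, $X_S'$ and $\Theta=X'V$. By Lemma A.1, w.h.p. all rows of $\Theta$ have squared norm at least $1/2$, and $\|D_w\Theta\|=\tilde O(\sqrt{n/k})$ for all such $w$. We work on this event, which depends only on $\Theta$.

Let $\tilde X$ be $X'$ projected onto the orthogonal complement of the columns of $V$ and the rows of $X'_S$. Its rows off $S$ are independent standard Gaussians in a space of dimension at least $d/2$. On $\mathcal B_S$ we have $\langle A'_w,BV^\top\rangle=\langle Y,B\rangle$, where $Y=\tilde X^\top D_w\Theta/\sqrt{nd}$.

Now $\mathbb E\|Y\|_F^2\ge|w|^2/4$. With conditional probability above $1/2$,
$$\|Y\|_F\ge|w|/4,\qquad\|Y\|=\tilde O(k^{-1/2})=\tilde O(\sigma\eta).$$
In that case $Y/\|Y\|_F\in\mathcal B_S$. So the median of $\psi$ is at least $|w|/4$.

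As a function of $\tilde X$, $\psi$ has Lipschitz constant $\tilde O((kd)^{-1/2})=\tilde O(\eta/\sqrt n)$. Hence $\psi\ge|w|/5$ except with probability $\exp(-n/\tilde O(\eta^2))$. There are only $\exp(O(n\log d))$ choices of $S$ and of $w$ in a polynomially fine net. Since $\eta\ll1$, a union bound gives $\psi\ge|w|/5-o(1)$ for all $S$ and $w$ simultaneously. For $|w|<1/\log d$ this bound is trivial.

We now prove (14), assuming by homogeneity that $[w]=1$. Let $B'\in\mathcal B_S$ attain $\psi$ for $w^\flat$, and let $D$ be the diagonal matrix of signs of $w$ on $S$. With $X_S^+$ the pseudoinverse, set
$$B=(I-X_S^+X_S)B'+X_S^+DX_SV .$$
Then $B^\top x_\mu=\operatorname{sgn}(w_\mu)V^\top x_\mu$ on $S$. Since $X_SB'=(X_S-X_S')B'$, Lemmas A.1(ii) and A.3(iv) and (11) give
$$\|B-B'\|_F\lesssim\log^{-3}d,\qquad\|B\|\le2\sigma .$$
In particular $\|BB^\top\|_\diamond\lesssim1$ and $\operatorname{Tr}(BV^\top)=o(1)$.

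For the part of $w$ on $S$, these facts and (11) give
$$\langle A_{w^S},BV^\top\rangle=(1+o(1))\,m(w),\qquad|\langle A_{w^S},BB^\top\rangle|\lesssim m(w).$$
For the part off $S$, Lemma A.1(iii) gives $\langle A_{w^\flat},BB^\top\rangle=\tilde O(1)$. Using first (13), and then Lemma A.3(iii) with (10),
$$\langle A_{w^\flat},BV^\top\rangle=\langle A_{w^\flat},B'V^\top\rangle+o(1)\ge|w^\flat|/5-C|(w,u)|-o(1).$$
Adding the two parts proves (14).

**Step 3: duality.** Let $z=u+v$ with $\|v\|_\sharp\le\nu$, where $\eta\le\nu\le\sqrt\eta$. We claim that there is $M\succeq0$ with
$$\mathcal XM=z,\qquad\sigma\langle\Pi,M\rangle\lesssim\nu^2.\tag{15}$$
The dual of minimizing $\sigma\langle\Pi,M\rangle$ under these constraints is to maximize $(w,z)$ subject to $\Omega=\Pi-A_w\succeq0$. The point $w=0$ is strictly feasible. By (F4), it suffices to show $(w,z)\lesssim\nu^2$ for every feasible $w$ with $(w,z)\ge0$.

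By (10)–(12), such a $w$ satisfies
$$\langle\Omega,VV^\top\rangle+\varphi_0\,(w,z)\lesssim\nu(\nu+[w]).\tag{16}$$
Both terms on the left are nonnegative. So the same bound holds for each of them, and by (10) for $|(w,u)|$.

Suppose first that $[w]\le\sqrt\nu$, and take $B$ from (14). Then $\langle\Omega,BB^\top\rangle\lesssim1$, and $\|\Pi V\|_F\lesssim\eta$ by (11). Cauchy–Schwarz for the form $\Omega\succeq0$ gives
$$\tfrac16[w]\le|\langle\Omega,BV^\top\rangle|+C\eta+C|(w,u)|\lesssim\sqrt{\nu(\nu+[w])} .$$
Hence $[w]\le C\nu$.

The set of feasible $w$ with $(w,z)\ge0$ is convex and contains $0$. If it had a point with $[w]>\sqrt\nu$, rescaling would give one with $[w]=\sqrt\nu>C\nu$, which is impossible. So $[w]\le C\nu$ on the whole set, and (16) proves (15).

**Step 4: reducing the rank.** We repeatedly round half of a solution and fit what remains. Let $j_*=\lceil\log^2d\rceil$, $k_j=\lceil k/(8j^2)\rceil$ and $z_1=u+v$.

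Suppose that $\|z_j-u\|_\sharp\le C_1j^2\eta$ for some $j\le j_*$. By (15), there is $M_j\succeq0$ with $\mathcal XM_j=z_j$ and $\sigma\langle\Pi,M_j\rangle\lesssim j^4\eta^2$. By (8), $\operatorname{Tr}M_j\le1/\sigma$. It follows that $x_\mu^\top M_jx_\mu=\operatorname{Tr}M_j+z_{j,\mu}\le2/\sigma$.

Let $\tilde M_j$ be the average of $gg^\top$ over $k_j$ independent vectors $g\sim\mathcal N(0,M_j)$, and put $e_j=\mathcal X(M_j-\tilde M_j)$. Each coordinate of $e_j$ averages $k_j$ independent centered variables of subexponential norm $O(1/\sigma)$, and $k_j^{-1/2}\le3j\sigma\eta$. By the inequalities of Markov and Bernstein, some realization satisfies
$$\|e_j\|_\sharp\le C_2j\eta,\qquad\langle\Pi,\tilde M_j\rangle\le4\langle\Pi,M_j\rangle,$$
with $C_2$ an absolute constant. Put $z_{j+1}=z_j+e_j$. The induction continues with $C_1=C_0+C_2$.

Finally let $M=\sum_{j\le j_*}2^{-j}\tilde M_j$. Since $\mathcal X\tilde M_j=2z_j-z_{j+1}$, the sum telescopes to $\mathcal XM=z_1-2^{-j_*}z_{j_*+1}$. Moreover $\operatorname{rk}M\le\sum_jk_j\le k/2$, and $\sigma\langle\Pi,M\rangle\lesssim\eta^2\sum_j2^{-j}j^4\lesssim\eta^2$. ∎

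### C.3 The excess test error

Use the notation of Appendix B, with the soft threshold at $t=\theta\sigma$. The small constant $\theta$ is chosen at the end. Constants written $C_\theta$ may depend on it, and all others do not. We have $K\asymp t^{-1/\gamma}\ll n/d\ll q$ and $b^2\asymp Kt^2\asymp t^{2-1/\gamma}$. Put
$$\eta^2=b^2+\frac n{pd}+\Big(\frac n{d^2}\Big)^{2/5}.$$
This $\eta$ meets the assumptions of this appendix, and $k\le p$. We must show $r\asymp\eta$.

**The comparison.** By Lemmas A.1(i) and A.3(i), $y-\mathcal XM^\circ=\sqrt\Delta\,u+v$ with $\|v\|_\sharp\le2\eta$. Put $\kappa=\tau/(2\Lambda\sigma)\ll1$ and $a=\sqrt\Delta-\kappa$. Substitute (8) and complete the square. Up to a constant, the objective at $M^\circ+E$ becomes
$$|au+v-\mathcal XE|^2+2\kappa\sigma\langle\Pi,E\rangle .$$

Apply Proposition C.2 to $v/a$ and multiply the resulting matrix by $a$. Adding it to $M^\circ$ gives a competitor of rank at most $K+k/2\le p$. Its value is $O(\kappa\eta^2)$, because $\kappa\eta^2\ge d^{-C}$.

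For the minimizer, (4) and (5) give $\sigma\operatorname{Tr}E_-\le\eta r/\theta$. With (9), we conclude that
$$|au+v-\mathcal XE|^2+\sigma\langle\Pi_0,E_++E_-\rangle\le C\eta^2+C_\theta\,\eta r.\tag{17}$$

**Upper bound.** By (8) and (17), $\sigma\|E\|_*\le C_\theta(1+\eta r)$. Proposition C.1 then gives
$$r\le C_\theta\big(\eta+\sqrt{\eta r}+L\eta(1+\eta r)+r/L\big).$$
Taking $L$ to be a large constant yields $r\le C_\theta\eta$.

**Lower bound.** Suppose that $r\le\epsilon\eta$. Here $\epsilon\le\theta$ is a constant so small that the right side of (17) is at most $C\eta^2$. By (8), $\sigma\operatorname{Tr}E_+\ge c$. We consider the three terms of $\eta^2$ in turn.

*The target term.* We have $K/d\le(b/\theta)^2n/d^2=o(\eta^2)$. So Lemma A.4 with $Y=P/2$ gives $P\preceq2\Pi_0$. By (5) and (17), $\sigma Kt\le C\eta^2$. Hence $b^2\le C\theta\eta^2$, and $\|E\|_F\le r+b\le C\sqrt\theta\,\eta$.

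*The width term.* Since $E_+$ has rank at most $p$, we have $c\le\sigma\sqrt p\,\|E\|_F$. Thus $n/(pd)\le C\theta\eta^2$. For small $\theta$, the remaining term must therefore satisfy $(n/d^2)^{2/5}\ge\eta^2/2$. This gives $\sigma\sqrt d\le C\eta^{-5/2}$.

*The edge term.* Fix $L\ge1$. By (F1), $\Pi_0$ has at most $CdL^{3/2}\eta^3$ eigenvalues below $L\eta^2$. Splitting $\operatorname{Tr}E_+$ between their span and its complement gives
$$c\le\sigma\operatorname{Tr}E_+\le\frac{\sigma\langle\Pi_0,E_+\rangle}{L\eta^2}+C\sigma\sqrt d\,L^{3/4}\eta^{3/2}\|E\|_F\le\frac CL+CL^{3/4}\sqrt\theta .$$
Choosing $L$ large and then $\theta$ small gives a contradiction. Therefore $r>\epsilon\eta$. ∎

## Appendix D. Proof of Proposition 4

Here $n\ll d$. W.h.p. the singular values of $X$ are at least $\sqrt d/2$, and $t=\|y\|_\infty\lesssim\log d$. Let $P$ project onto the span of the inputs, and let $e$ be a unit vector orthogonal to it.

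The matrix $X^+\operatorname{diag}(t+y_\mu)X^{+\top}$ has trace at most $8tn/d<t$. Adding a multiple of $ee^\top$ gives an exact interpolator of trace $t$. Comparing with it, any minimizer satisfies
$$\operatorname{Tr}\hat M\le t,\qquad\|y-\mathcal X\hat M\|_\infty^2\le n\tau t=o(1).$$
Since $(\mathcal X\hat M)_\mu\ge-\operatorname{Tr}\hat M$, we get $\operatorname{Tr}\hat M\ge\max_\mu(-y_\mu)-o(1)$. This tends to infinity in probability because $\Delta>0$. On the other hand,
$$\operatorname{Tr}(P\hat M)\le\frac4d\sum_\mu x_\mu^\top\hat Mx_\mu\lesssim\frac{nt}d=o(1).$$
Thus $\omega=\operatorname{Tr}((I-P)\hat M)$ tends to infinity and is $O(\log d)$.

The two matrices
$$P\hat MP+\frac{\omega}{d-n}(I-P),\qquad P\hat MP+\omega\,ee^\top$$
have the same trace and the same training predictions as $\hat M$. Since $p\ge d$, both are global minimizers. The first has Frobenius norm $o(1)$, so its error tends to 1. The error of the second is at least $(\omega-2)^2$, which tends to infinity. ∎
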